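\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\Ups}{\Upsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Existence and Global Optimality of Fixed-Order Coherent Quantum Controllers with a Quadratic-Exponential Cost}
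\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies risk-sensitive control of a linear quantum plant by a coherent controller of a given order. The cost is the frequency-domain integral associated with the growth rate of a quadratic-exponential functional, for which Vladimirov and Petersen obtained necessary conditions of optimality. We assume the usual rank conditions of regular $\mathcal H_2$ control and allow the commutation matrix of the controller to be singular. We prove that, for all but finitely many feasible values of the risk sensitivity parameter, a global minimizer exists, satisfies the spectral constraint strictly and solves first-order equations. Singular commutation matrices do not change the infimum, and an example shows that they can be needed to attain it. We also approximate the cost and its derivatives through the sign functions of two finite matrices, in place of infinite cascades. This gives lower and upper bounds on the cost. Their error, measured as a relative change of the risk sensitivity parameter in a bounded range, decays factorially and uniformly over controllers of all orders. The bounds yield a sequence of semialgebraic inequalities which is necessary and sufficient for global optimality of an admissible controller of the given order.
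\end{abstract}

\section{Introduction}

Linear quantum stochastic systems describe oscillators, such as optical cavity modes, which interact with travelling bosonic fields. Their dynamics are written in the calculus of Hudson and Parthasarathy \cite{HP}. When one such system controls another directly through the fields, the feedback is called coherent. The matrices of the controller must then obey quadratic physical realizability (PR) equations, which preserve the canonical commutation relations (CCRs) \cite{JNP}. Already the mean square problem, known as coherent quantum LQG control, is nonconvex in these matrices. It has been approached through rank-constrained matrix inequalities \cite{NJP} and gradient descent \cite{SVP}. Equations for an optimal controller were derived in \cite{VP13}, where the existence and uniqueness of their solutions were stated as an open problem.

Risk-sensitive control \cite{W} replaces the mean of a quadratic cost by an exponential moment. For quantum systems this leads to the quadratic-exponential functional (QEF). Its growth rate was expressed in \cite{VPJ} as an integral over frequency, which differs from the classical entropy integral \cite{MG} by trigonometric functions of the commutator spectrum.

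The work closest to ours is \cite{VP23}, where Vladimirov and Petersen minimize this integral over coherent controllers of a given order. Their main result \cite[Theorem~5.1]{VP23} computes the derivatives of the cost and gives necessary conditions of optimality. It does not say whether there is a minimizer to which the conditions apply, or how to recognize a global one. The state-space form of the derivatives \cite[section~7]{VP23}, built on \cite{VP22}, uses an infinite cascade of systems. It assumes that infinitely many matrices are nonsingular and that an infinite Riccati equation has a stabilizing solution, and no bound on the truncation error is given there.

The present paper strengthens this result to a theorem on existence and global optimality. There are three obstacles to existence. The controller matrices may diverge along a minimizing sequence, the CCR matrix may degenerate, and the cost may be smallest on the boundary of the spectral constraint, where it need not be infinite. We fix the controller order $\nu$ and its noise channels, let its CCR matrix be any antisymmetric matrix, and impose the rank conditions (R) of section~\ref{sec:sys}. The results are as follows.
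\begin{itemize}
\item For all but finitely many feasible values of the risk sensitivity parameter $\theta$, there is a global minimizer which satisfies the spectral constraint strictly (Theorem~\ref{th:main}). It solves equations which reduce to those of \cite{VP23} when the CCR matrix is nonsingular. In the same class of controllers, the mean square problem has a minimizer whenever it is feasible.
\item The infimum equals the one over nonsingular CCR matrices (Theorem~\ref{th:first}). However, there is a plant for which no such controller of order two is optimal at any small $\theta$ (Proposition~\ref{prop:ex}).
\item Two matrices of order $2\ell(n+\nu)$, with $n$ the plant order, give approximations of the cost and its derivatives (Theorem~\ref{th:state}). For bounded $\theta$ and large $\ell$, the approximate cost lies between the true costs at $(1\pm\epsilon_\ell)\theta$, where $\epsilon_\ell=O(z_0^{2\ell}/(2\ell)!)$ and the constants do not depend on the controller or its order (Theorem~\ref{th:sand}).
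\item For every $\theta$, an admissible controller is globally optimal if and only if it satisfies a sequence of semialgebraic inequalities (Theorem~\ref{th:global}).
\end{itemize}

Several tools are borrowed. The CCR matrix was treated as a design variable in \cite{NJP}. Compactness of rational functions of bounded degree is familiar from rational approximation \cite{Bar}, and the closed-loop maps to which we apply it are those of system level synthesis \cite{WMD}. We also use Lambert's continued fraction, the Hamiltonian matrix test for norm bounds \cite{BBK} and Sard's theorem for o-minimal structures.

The paper has the following structure. Section~\ref{sec:sys} specifies the plant and controllers, and section~\ref{sec:cost} the cost and its approximations. Section~\ref{sec:unif} obtains bounds which are uniform in the controller order. Section~\ref{sec:state} computes the approximations in state space. Sections~\ref{sec:first}--\ref{sec:global} treat first-order conditions, existence and global optimality. Section~\ref{sec:ex} contains the example, and section~\ref{sec:conc} concludes. Two appendices prove auxiliary lemmas.

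\section{Quantum plant and physically realizable controllers}\label{sec:sys}

As in \cite{VP23}, the plant and the controller are governed by
\begin{align*}
\rd x&=Ax\,\rd t+B\,\rd w+E\,\rd\eta, & \rd y&=Cx\,\rd t+D\,\rd w,\\
\rd\xi&=a\xi\,\rd t+b\,\rd\omega+e\,\rd y, & \rd\eta&=c\xi\,\rd t+d\,\rd\omega ,
\end{align*}
with real coefficients. The vectors $x,w,\omega,y,\eta$ have positive even dimensions $n,m_1,m_2,p_1,p_2$, and $\xi$ has dimension $\nu$. The vacuum quantum Wiener processes $w,\omega$ have Ito matrices $I+iJ_1$, $I+iJ_2$, where $J_j=I_{m_j/2}\otimes\mathbf J$ and $\mathbf J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The fixed matrices $D,d$ consist of conjugate pairs of rows of permutation matrices. Thus $\widetilde J_1:=DJ_1D^\rT$ and $\widetilde J_2:=dJ_2d^\rT$ are orthogonal and antisymmetric, and $dJ_2=\widetilde J_2d$. The plant has an antisymmetric CCR matrix $\Theta_1$ with
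\[
A\Theta_1+\Theta_1A^\rT+BJ_1B^\rT+E\widetilde J_2E^\rT=0,\qquad \Theta_1C^\rT+BJ_1D^\rT=0 .
\]
We abbreviate
\[
\beta:=[e\ \ b],\quad \hat d:=[0\ \ d],\quad \hat J:=\diag(\widetilde J_1,J_2),\quad
\hat B:=[B\ \ Ed],\quad \hat C:=\begin{bmatrix}C\\0\end{bmatrix},\quad \hat D:=\diag(D,I_{m_2}).
\]
A \emph{controller} is a tuple $\gamma=(a,\beta,c,\Theta_2)$, with $\Theta_2$ real antisymmetric, which satisfies the PR equations
\begin{equation}\label{PR}
a\Theta_2+\Theta_2a^\rT+\beta\hat J\beta^\rT=0,\qquad \Theta_2c^\rT+\beta\hat J\hat d^\rT=0 .
\end{equation}
Its transfer function is $k(s):=c(sI-a)^{-1}\beta$.

If $\det\Theta_2\ne0$, we call $\gamma$ an \emph{oscillator controller}. In this case \eqref{PR} is equivalent to the parameterization by the energy and coupling matrices $R_2,M_2,L_2$ in \cite{VP23}. A change of basis brings $\Theta_2$ to any prescribed nonsingular antisymmetric matrix without changing $k$. A singular $\Theta_2$ describes a mixed quantum-classical controller \cite{JNP,WNZJ}.

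The criterion process is $Z=Nx+Kc\xi$, with given real weights $N,K$. The closed-loop system from $(w,\omega)$ to $Z$ has the transfer function $F=\cC G\cB$, where $G(s)=(sI-\cA)^{-1}$ and
\[
\cA=\begin{bmatrix}A&Ec\\ eC&a\end{bmatrix},\qquad
\cB=\begin{bmatrix}B&Ed\\ eD&b\end{bmatrix},\qquad \cC=[N\ \ Kc].
\]
With $\Theta:=\diag(\Theta_1,\Theta_2)$ and $J:=\diag(J_1,J_2)$, the PR equations give
\begin{equation}\label{clPR}
\cA\Theta+\Theta\cA^\rT+\mho=0,\qquad \mho:=\cB J\cB^\rT .
\end{equation}
Let $\cM_\nu$ be the set of controllers of order $\nu$ which are stabilizing, that is, make $\cA$ Hurwitz. In all optimization problems below, $\nu\ge2$ is even and fixed.

The next lemma, proved in Appendix~\ref{app:real}, describes $\cM_\nu$ through transfer functions. It is related to the frequency-domain PR condition of \cite{SP} and to the augmentation of classical variables in \cite{JNP}. We write $f^\sim(s):=f(-s)^\rT$.

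\begin{lemma}\label{lem:real}
A strictly proper real rational matrix $k$ is the transfer function of a controller in $\cM_\nu$ if and only if its McMillan degree is at most $\nu$, its minimal realization is stabilizing, and
\begin{equation}\label{fPR}
(\hat d+k)\hat J(\hat d+k)^\sim=\widetilde J_2 .
\end{equation}
The controller can then be chosen with $(a,\beta)$ controllable. Moreover, $k$ is the transfer function of a stabilizing oscillator controller of order at most $2\nu$.
\end{lemma}

Where indicated, we use the standard regularity assumption of $\mathcal H_2$ control, stated in terms of
\[
\mathcal L(s):=\begin{bmatrix}sI-A&-E\\ N&K\end{bmatrix},\qquad
\mathcal R(s):=\begin{bmatrix}sI-A&\hat B\\ -\hat C&\hat D\end{bmatrix}.
\]
\begin{itemize}
\item[(R)] $K$ has full column rank. For every real $\lambda$, the matrix $\mathcal L(i\lambda)$ has full column rank and $\mathcal R(i\lambda)$ has full row rank.
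\end{itemize}
The last requirement is equivalent to $\left[\begin{smallmatrix}i\lambda I-A&B\\-C&D\end{smallmatrix}\right]$ having full row rank. The plant need not be stable.

\section{Quadratic-exponential cost and its rational approximations}\label{sec:cost}

For a stabilizing controller and a frequency $\lambda\in\mR$, put
\[
\Phi:=F(i\lambda)F(i\lambda)^*,\qquad H:=iF(i\lambda)JF(i\lambda)^*.
\]
These matrices are Hermitian, and $\Phi\succeq\pm H$. Let $t_\infty(z):=z^{-1}\tanh z$, and let $t_1=1$, $t_2=1/(1+z^2/3),\ \ldots$ be the convergents of Lambert's continued fraction \cite{Wall}
\[
t_\infty(z)=\frac{1}{1+z^2/(3+z^2/(5+\cdots))}.
\]
For $\theta>0$ and a \emph{level} $\ell\in\{1,2,\ldots,\infty\}$, define
\begin{gather*}
R_{\theta,\ell}:=\theta\,t_\ell(\theta H),\qquad
\sigma_{\theta,\ell}:=\max_{\lambda\in\mR}\lambda_{\max}(\Phi R_{\theta,\ell}),\\
g(R):=\tfrac12\ln\det(I-H^2R^2)-\ln\det(I-\Phi R).
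\end{gather*}
A stabilizing controller is \emph{admissible at level $\ell$} if $\sigma_{\theta,\ell}<1$. Its cost is then
\begin{equation}\label{cost}
\Ups_{\theta,\ell}:=\frac1{4\pi}\int_\mR g(R_{\theta,\ell})\,\rd\lambda ,
\end{equation}
and otherwise we set $\Ups_{\theta,\ell}:=+\infty$. The optimal value is $v_\ell(\theta):=\inf_{\cM_\nu}\Ups_{\theta,\ell}$. When $\ell=\infty$, we omit the level and write $\Ups_\theta$ and $v(\theta)$. The mean square cost is $\Ups_*:=\frac12\|F\|_2^2=\frac1{4\pi}\int_\mR\Tr\Phi\,\rd\lambda$, and every stabilizing controller counts as admissible for it.

With $\Psi:=-iH$, the identity $1-\tanh^2z=\cosh^{-2}z$ gives
\[
g(R_{\theta,\infty})=-\ln\det\big(\cos(\theta\Psi)-\theta\Phi\operatorname{sinc}(\theta\Psi)\big).
\]
Hence $\Ups_\theta$ is the cost of \cite{VP23}, and $\sigma_{\theta,\infty}<1$ is the spectral constraint imposed there. In \cite[Theorem~8.1]{VPJ}, this integral is identified with the growth rate of the QEF under an additional injectivity assumption on the finite-horizon commutator operators. We take the integral as the definition of the cost. The injectivity assumption is not imposed, and the identification is not used.

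Let $T_\ell$ be the symmetric tridiagonal matrix of order $\ell$ with zero diagonal and off-diagonal entries $\tau_j=(4j^2-1)^{-1/2}$, $1\le j<\ell$. The following facts are classical. A proof is given in Appendix~\ref{app:cf}.

\begin{lemma}\label{lem:cf}
\textup{(a)} For finite $\ell$, we have $t_\ell(z)=((I+izT_\ell)^{-1})_{11}$, and $q_\ell(z):=\det(I+izT_\ell)\ge1$ on $\mR$.

\textup{(b)} Each $t_\ell$ is even and positive on $\mR$. On $[0,\infty)$, it is nonincreasing and $1/t_\ell(z)=1+z^2\rho_\ell(z)$ with $\rho_\ell$ nonincreasing. Also, $\rho_\infty(z)\le1/z$.

\textup{(c)} For finite $\ell$ and real $z$, $\ 0\le(-1)^{\ell-1}(t_\ell(z)-t_\infty(z))\le z^{2\ell}/(2\ell)!$. In the strip $|\Im z|\le\frac12$, the functions $t_\ell$ are holomorphic and $|t_\ell(z)-t_\infty(z)|\le2|z|^{2\ell}\cosh|z|/(2\ell)!$.
\end{lemma}

The scalar inequalities pass to the cost by the next lemma, which depends on the quantum constraint $\Phi\succeq\pm H$.

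\begin{lemma}\label{lem:mono}
Let $R\succeq R'\succ0$ be functions of $H$, and let $\lambda_{\max}(\Phi R)<1$. Then $\|HR\|<1$, $\lambda_{\max}(\Phi R')<1$ and
\[
g(R')\le g(R),\qquad g(R)\ge\Tr(\Phi R).
\]
If $R=R_{\theta,\infty}$, then also $g(R)\ge\theta\Tr\Phi$.
\end{lemma}

\begin{proof}
Put $X:=R^{1/2}\Phi R^{1/2}$ and $Y:=HR$. Then $\pm Y\preceq X\prec I$, so $\|Y\|<1$. The claim on $R'$ follows from $\Phi^{1/2}R'\Phi^{1/2}\preceq\Phi^{1/2}R\Phi^{1/2}$. At any point of the segment from $R'$ to $R$, with $X,Y$ evaluated at that point, the derivative of $g$ in the direction $\dot R\succeq0$ of the segment is
\[
\Tr\Big(R^{-1/2}\big[(I-X)^{-1}-(I-Y^2)^{-1}\big]R^{-1/2}\dot R\Big).
\]
Averaging the two inequalities $(I-X)^{-1}\succeq(I\mp Y)^{-1}$ shows that the square bracket is positive semi-definite. This proves monotonicity.

In an eigenbasis of $H$, we have $X_{jj}\ge|Y_{jj}|$. Hadamard's inequality gives
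\[
g(R)\ge\sum_j\Big(\tfrac12\ln(1-X_{jj}^2)-\ln(1-X_{jj})\Big)=\sum_j\artanh X_{jj}\ge\Tr X .
\]
Since $z^{-1}\artanh z$ increases on $[0,1)$, also $\artanh X_{jj}\ge X_{jj}|Y_{jj}|^{-1}\artanh|Y_{jj}|$, with the ratio understood as $1$ at $0$. For $R=R_{\theta,\infty}$, the right-hand side equals $\theta\Phi_{jj}$.
\end{proof}

In particular, \eqref{cost} is well defined, $\Ups_\theta$ is nondecreasing in $\theta$, and by Lemma~\ref{lem:cf}(c),
\begin{equation}\label{alt}
\Ups_{\theta,\ell}\le\Ups_\theta\quad(\ell\text{ even}),\qquad
\Ups_\theta\le\Ups_{\theta,\ell}\quad(\ell\text{ odd}).
\end{equation}
These definitions and inequalities make sense for any real triple $(\cA,\cB,\cC)$ with $\cA$ Hurwitz. The integrand in \eqref{cost} is analytic in $(\Phi,H)$ and vanishes at $(0,0)$. The matrices $\Phi,H$ and their derivatives with respect to the triple are $O(1/(1+\lambda^2))$, locally uniformly. Thus admissibility is an open condition on $(\cA,\cB,\cC,\theta)$, and the cost is smooth where it holds.

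\section{Bounds which are uniform in the controller order}\label{sec:unif}

The matrix $H$ is quadratic in $F$. Nevertheless, the PR equations force it to grow at most linearly. To see this, consider the closed-loop transfer matrix
\[
\cT:=\diag(I_n,c)\,G\,\diag(I_n,\beta),
\]
whose dimensions do not depend on $\nu$.

\begin{lemma}\label{lem:lin}
Under \textup{(R)}, there is a constant $\kappa$, depending only on the plant, $d$, $N$ and $K$, with the following property. For all stabilizing controllers $\gamma,\gamma'$ of any orders, at every point of the imaginary axis,
\begin{equation}\label{lin}
\|\cT-\cT'\|\le\kappa\|F-F'\|,\qquad \|H\|^2\le\kappa^2(1+\|\Phi\|).
\end{equation}
\end{lemma}

\begin{proof}
The first block row of $(sI-\cA)G=I$ and the first block column of $G(sI-\cA)=I$ give
\[
[\,sI-A\ \ -E\,]\cT=[\,I\ \ 0\,],\qquad
\cT\begin{bmatrix}sI-A\\-\hat C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.
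\]
Also, $F=[N\ \ K]\,\cT\left[\begin{smallmatrix}\hat B\\ \hat D\end{smallmatrix}\right]$. Therefore
\begin{equation}\label{LTR}
\mathcal L\cT\mathcal R=\begin{bmatrix}sI-A&\hat B\\ N&F\end{bmatrix}.
\end{equation}
By (R), the matrices $\mathcal L(i\lambda)$ and $\mathcal R(i\lambda)$ have a left and a right inverse, respectively, which are bounded uniformly in $\lambda$. For large $|\lambda|$ this uses the ranks of $K$ and $\hat D$. Subtracting \eqref{LTR} for two controllers gives the first inequality. The second block row of \eqref{LTR} shows that $\|[N\ \ K]\cT\|$ is at most a constant times $\sqrt{1+\|\Phi\|}$.

By \eqref{clPR}, $G\mho G^*=G\Theta+\Theta G^*$ on the imaginary axis. Hence $H=i(V-V^*)$ with $V:=\cC G\Theta\cC^\rT$. The second equation in \eqref{PR} gives
\[
V=[N\ \ K]\,\cT\begin{bmatrix}\Theta_1N^\rT\\-\hat J\hat d^\rT K^\rT\end{bmatrix}.
\]
The last factor does not depend on the controller, and the second inequality follows.
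\end{proof}

Fix any $\bar\theta>0$ and choose $z_0>0$ with $\kappa^2\bar\theta\big((1+\bar\theta)z_0^{-2}+z_0^{-1}\big)<1$. Put
\begin{equation}\label{eps}
\epsilon_\ell:=\cosh^2(2z_0)\frac{z_0^{2\ell}}{(2\ell)!},\qquad \epsilon_\infty:=0 .
\end{equation}
By Lemma~\ref{lem:cf}(b),(c) and Cauchy's inequalities, there is a finite $\ell_0$ such that all $\ell_0\le\ell\le\infty$ satisfy $\epsilon_\ell<1$ and
\begin{equation}\label{l0}
\kappa^2\bar\theta\Big(\frac{1+\bar\theta}{z_0^2}+\rho_\ell(z_0)\Big)<1,\qquad
z_0t_\ell(z_0)<1,\qquad (zt_\ell(z))'>0\ \text{ on }[-z_0,z_0].
\end{equation}

\begin{theorem}\label{th:sand}
Suppose \textup{(R)} holds, $\theta\le\bar\theta$ and $\ell\ge\ell_0$. For every stabilizing controller of any order,
\begin{equation}\label{apriori}
\sigma_{\theta,\ell}\le1\quad\Longrightarrow\quad\theta\|H(\lambda)\|<z_0\ \text{ for all }\lambda,
\end{equation}
and
\begin{equation}\label{sand}
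\Ups_{(1-\epsilon_\ell)\theta}\le\Ups_{\theta,\ell}\le\Ups_{(1+\epsilon_\ell)\theta}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\sigma_{\theta,\ell}\le1$ and $z:=\theta\|H(\lambda)\|$. Since $R_{\theta,\ell}\succeq\theta t_\ell(z)I$, we have $\theta\|\Phi\|\le1+z^2\rho_\ell(z)$. By \eqref{lin},
\[
z^2\le\kappa^2\theta\big(\theta+1+z^2\rho_\ell(z)\big).
\]
For $z\ge z_0$, division by $z^2$ contradicts \eqref{l0}. This proves \eqref{apriori}.

For $|z|\le z_0$, the mean value theorem shows that $z^{-1}\tanh((1\pm\epsilon_\ell)z)$ differs from $t_\infty(z)$ by at least $\epsilon_\ell/\cosh^2(2z_0)$. By Lemma~\ref{lem:cf}(c), whenever $\theta\|H\|\le z_0$,
\[
R_{(1-\epsilon_\ell)\theta,\infty}\preceq R_{\theta,\ell}\preceq R_{(1+\epsilon_\ell)\theta,\infty}.
\]
In each inequality of \eqref{sand} we may assume that the larger side is finite. Then $\sigma_{\theta,\ell}<1$ or $\sigma_{\theta,\infty}<1$, so that $\theta\|H\|<z_0$ by \eqref{apriori}. Lemma~\ref{lem:mono} completes the proof.
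\end{proof}

\section{Computing the cost and its derivatives in state space}\label{sec:state}

For finite $\ell$, let $P_\ell:=\diag(1,0,\ldots,0)$ be of order $\ell$, and define
\begin{equation}\label{Ham}
\sH_j:=\begin{bmatrix}I_\ell\otimes\cA&T_\ell\otimes\mho+P_\ell\otimes W_j\\-\theta I_\ell\otimes\cC^\rT\cC&-I_\ell\otimes\cA^\rT\end{bmatrix},
\qquad W_0:=i\mho,\quad W_1:=\cB\cB^\rT .
\end{equation}
If $\sH_j$ has no eigenvalues on the imaginary axis, its sign function \cite{Hig} is the unique matrix $S_j$ such that
\begin{equation}\label{sign}
S_j^2=I,\qquad S_j\sH_j=\sH_jS_j,\qquad -S_j\sH_j\ \text{is Hurwitz}.
\end{equation}
Conversely, \eqref{sign} excludes such eigenvalues. We partition $S_j$ and $Y:=\frac14(S_0-S_1)$ as in \eqref{Ham}. For a matrix of order $\ell(n+\nu)$, let $\tr$ denote the sum of its $\ell$ diagonal blocks of order $n+\nu$. Gradients refer to the Frobenius inner product, and $\mathbf S$, $\mathbf A$ denote the symmetric and antisymmetric parts.

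\begin{theorem}\label{th:state}
Let $\cA$ be Hurwitz and $\ell$ finite. Then $\sigma_{\theta,\ell}<1$ if and only if $\sH_1$ has no eigenvalues on the imaginary axis. In this case $\sH_0$ has none either, and
\begin{gather}
\Ups_{\theta,\ell}=\tfrac14\Re\Tr(S_0\sH_0-S_1\sH_1),\label{value}\\
\begin{aligned}
\partial_\cA\Ups_{\theta,\ell}&=\Re\tr(Y_{11}^\rT-Y_{22}),\\
\partial_\cB\Ups_{\theta,\ell}&=2\mathbf S(Q_1)\cB+2\mathbf A(Q_2)\cB J,\\
\partial_\cC\Ups_{\theta,\ell}&=-2\theta\,\cC\,\mathbf S(\Re\tr Y_{12}),
\end{aligned}\label{grad}
\end{gather}
where
\[
Q_1:=-\tfrac14\tr\big((S_1)_{21}(P_\ell\otimes I)\big),\qquad
Q_2:=\Re\tr\big(Y_{21}(T_\ell\otimes I)+\tfrac i4(S_0)_{21}(P_\ell\otimes I)\big).
\]
Every triple $(\cA,\cB,\cC)$ with $\cA$ Hurwitz and $\sigma_{\theta,\infty}<1$ has a neighbourhood on which $\Ups_{\theta,\ell}-\Ups_\theta$ and its derivatives of any fixed order are $O(z_1^{2\ell}/(2\ell)!)$ as $\ell\to\infty$, for some constant $z_1$.
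\end{theorem}

\begin{proof}
Put $\Phi_0:=H$, $\Phi_1:=\Phi$ and $R:=R_{\theta,\ell}$. A Schur complement and the identity $\det(I-UV)=\det(I-VU)$ give
\begin{align*}
\frac{\det(i\lambda I-\sH_j)}{\big(\det(i\lambda I-\cA)\det(i\lambda I+\cA^\rT)\big)^\ell}
&=\det(I+i\theta T_\ell\otimes H-\theta P_\ell\otimes\Phi_j)\\
&=\det q_\ell(\theta H)\,\det(I-\Phi_jR),
\end{align*}
where the second equality uses Lemma~\ref{lem:cf}(a). The function $\lambda_{\max}(\Phi R)$ is continuous in $\lambda$ and vanishes at infinity. It therefore stays below $1$ exactly when $\det(I-\Phi R)$ has no real zeros. In that case $\|HR\|<1$ by Lemma~\ref{lem:mono}. This proves the claims on eigenvalues.

Since $H(-\lambda)=-\overline{H(\lambda)}$ and $t_\ell$ is even, the functions $\ln\det(I\pm HR)$ have equal integrals. Hence
\[
4\pi\Ups_{\theta,\ell}=\int_\mR\ln\left|\frac{\det(i\lambda I-\sH_0)}{\det(i\lambda I-\sH_1)}\right|\rd\lambda .
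\]
For any complex $\mu$, the integral of $\ln(|i\lambda-\mu|/|\lambda|)$ over $[-L,L]$ tends to $\pi|\Re\mu|$ as $L\to\infty$. The sum of $|\Re\mu|$ over the eigenvalues of $\sH_j$ is $\Re\Tr(S_j\sH_j)$. This proves \eqref{value}.

The variation $\delta S_j$ anticommutes with $S_j$, while $\sH_j$ commutes with $S_j$. Thus $\Tr(\sH_j\delta S_j)=0$, and
\[
\delta\Ups_{\theta,\ell}=\tfrac14\Re\Tr(S_0\delta\sH_0-S_1\delta\sH_1).
\]
The contribution of $\cB$ to this expression is $\Tr(Q_1\delta(\cB\cB^\rT)+Q_2\delta\mho)$. Collecting the terms in $\delta\cA,\delta\cB,\delta\cC$ gives \eqref{grad}.

Finally, take a compact neighbourhood of admissible triples. The corresponding values of $(\Phi,H)$, together with $(0,0)$, form a compact set on which both determinants in $g(R_{\theta,\infty})$ are positive. Apply Cauchy's formula for $t_\ell(\theta H)$ on a rectangle in the strip of Lemma~\ref{lem:cf}(c). It gives $R_{\theta,\ell}-R_{\theta,\infty}=O(z_1^{2\ell}/(2\ell)!)$ on a complex neighbourhood of that set. For large $\ell$, the same bound holds for the holomorphic function $g(R_{\theta,\ell})-g(R_{\theta,\infty})$ of $(\Phi,H)$, and hence for its derivatives on a smaller neighbourhood. This function vanishes at $(0,0)$. The chain rule therefore supplies an integrable factor $1/(1+\lambda^2)$ in every term.
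\end{proof}

Thus \eqref{grad} converges to the blocks of the matrix $\theta\chi_\theta$ of \cite{VP23}, with no assumption beyond admissibility. For any of the costs $\Ups$, the chain rule gives
\begin{equation}\label{chain}
\begin{gathered}
\partial_a\Ups=(\partial_\cA\Ups)_{22},\qquad
\partial_\beta\Ups=(\partial_\cA\Ups)_{21}\hat C^\rT+(\partial_\cB\Ups)_{2\bullet}\hat D^\rT,\\
\partial_c\Ups=E^\rT(\partial_\cA\Ups)_{12}+K^\rT(\partial_\cC\Ups)_{2},
\end{gathered}
\end{equation}
where the index $2$ refers to the controller variables.

\section{First-order conditions with a variable CCR matrix}\label{sec:first}

Let $\Lambda$ be a real antisymmetric matrix of order $\nu$, and let $\Xi\in\mR^{\nu\times p_2}$. Pair $\frac12\Lambda$ and $\Xi$ with the left-hand sides of \eqref{PR}. The gradient of the sum with respect to $(a,\beta,c,\Theta_2)$ is
\[
\mathcal D(\Lambda,\Xi):=\big(-\Lambda\Theta_2,\ -(\Lambda\beta+\Xi\hat d)\hat J,\ \Xi^\rT\Theta_2,\ \mathbf A(a^\rT\Lambda+\Xi c)\big).
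\]

\begin{lemma}\label{lem:mfd}
At every point of $\cM_\nu$ the map $\mathcal D$ is injective, so that $\cM_\nu$ is an analytic manifold whose normal space is the image of $\mathcal D$. For even $\nu$, every point of $\cM_\nu$ with controllable $(a,\beta)$ is a limit of oscillator controllers in $\cM_\nu$.
\end{lemma}

\begin{proof}
Suppose the first two components of $\mathcal D(\Lambda,\Xi)$ vanish. By \eqref{PR}, $\Lambda\beta\hat J\hat d^\rT=-\Lambda\Theta_2c^\rT=0$. Multiplying the second component by $\hat d^\rT$ gives $\Xi\widetilde J_2=0$. Therefore
\begin{equation}\label{hom}
\Xi=0,\qquad\Lambda\beta=0,\qquad\Lambda\Theta_2=0 .
\end{equation}
If the last component also vanishes, then $a^\rT\Lambda+\Lambda a=0$. Since $\cA$ is Hurwitz, $(a,\beta)$ is stabilizable. Choose $f$ with $a+\beta f$ Hurwitz. Then $(a+\beta f)^\rT\Lambda+\Lambda(a+\beta f)=0$, so $\Lambda=0$. This proves injectivity.

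Next, note that
\begin{equation}\label{ker}
(a,\beta)\text{ controllable and }\ker\Theta_2\ne\{0\}\quad\Longrightarrow\quad\beta^\rT\ker\Theta_2\ne\{0\}.
\end{equation}
Otherwise, the first equation in \eqref{PR} would make $\ker\Theta_2$ an $a^\rT$-invariant subspace annihilated by $\beta^\rT$.

Suppose $\Theta_2$ is singular on a neighbourhood in $\cM_\nu$ of a controllable point. We may take all points of the neighbourhood to be controllable. Choose one at which the rank of $\Theta_2$ is maximal, and hence locally constant. As $\nu$ is even, $\dim\ker\Theta_2\ge2$. Let $\mathfrak A$ be the space of antisymmetric matrices with range in $\ker\Theta_2$.

Constancy of the rank gives $\zeta_1^\rT(\delta\Theta_2)\zeta_2=0$ for all tangent vectors and all $\zeta_1,\zeta_2\in\ker\Theta_2$. Thus, for each $U\in\mathfrak A$, the vector $(0,0,0,U)$ is normal to $\cM_\nu$. By \eqref{hom}, $U=\mathbf A(a^\rT\Lambda)$ for some $\Lambda\in\mathfrak A$ with $\Lambda\beta=0$. Comparing dimensions, we see that $\Lambda\beta=0$ for all $\Lambda\in\mathfrak A$. The ranges of these matrices span $\ker\Theta_2$, which contradicts \eqref{ker}.
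\end{proof}

\begin{theorem}\label{th:first}
Let $\Ups$ be $\Ups_*$ or $\Ups_{\theta,\ell}$, with any $\theta>0$ and $1\le\ell\le\infty$.

\textup{(a)} The infimum of $\Ups$ over $\cM_\nu$ equals its infimum over the oscillator controllers in $\cM_\nu$ with any prescribed nonsingular $\Theta_2$.

\textup{(b)} At every admissible local minimizer of $\Ups$ on $\cM_\nu$, there are unique $\Lambda=-\Lambda^\rT$ and $\Xi$ such that
\begin{equation}\label{KKT}
\partial_a\Ups=\Lambda\Theta_2,\quad
\partial_\beta\Ups=(\Lambda\beta+\Xi\hat d)\hat J,\quad
\partial_c\Ups=-\Xi^\rT\Theta_2,\quad
\mathbf A(a^\rT\Lambda+\Xi c)=0 .
\end{equation}
For an admissible oscillator controller, \eqref{KKT} is solvable for $\Lambda,\Xi$ if and only if the derivatives of $\Ups$ with respect to $R_2,M_2,L_2$ vanish.
\end{theorem}

\begin{proof}
The cost depends on the controller only through $k$. By Lemma~\ref{lem:real}, an admissible controller can be replaced by one with controllable $(a,\beta)$. By Lemma~\ref{lem:mfd}, the latter is a limit of oscillator controllers. Continuity of the cost and a change of basis give (a).

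Equations \eqref{KKT} are the Lagrange multiplier rule on the manifold $\cM_\nu$. When $\Theta_2$ is nonsingular, changes of basis produce all variations of $\Theta_2$ and leave $\Ups$ unchanged. Stationarity on $\cM_\nu$ is then equivalent to stationarity with $\Theta_2$ fixed, and $R_2,M_2,L_2$ are coordinates on that slice.
\end{proof}

For $\ell=\infty$ and $\det\Theta_2\ne0$, the conditions \eqref{KKT} are therefore those of \cite{VP23}. A counterpart of $\Lambda$ for the mean square cost appears in \cite{VP13}.

\section{Existence of an optimal controller}\label{sec:exist}

We first deal with minimizing sequences whose state-space matrices diverge.

\begin{lemma}\label{lem:comp}
Suppose \textup{(R)} holds and $\gamma_j\in\cM_\nu$ satisfy $\sup_j\|F_j\|_2<\infty$. Then there is $\gamma\in\cM_\nu$ such that, along a subsequence, $F_j(i\lambda)\to F(i\lambda)$ for all but finitely many $\lambda$.
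\end{lemma}

\begin{proof}
By \eqref{lin}, the functions $\cT_j$ are bounded in $\mathcal H_2$, and hence at each point of the open right half-plane. Write $\cT_j$ as a real matrix polynomial divided by a multiple of $\det(sI-\cA_j)$. Both have degree at most $n+\nu$. Normalize their joint coefficient vector to unit length and pass to a convergent subsequence.

The limiting denominator is nonzero, since otherwise pointwise boundedness would make the limiting numerator zero as well. Thus $\cT_j$ converges, locally uniformly off a finite set, to a real rational $\cT$. By Hurwitz's theorem, $\cT$ has no poles in the open right half-plane. By Fatou's lemma, it is square integrable on the imaginary axis. It is therefore stable and strictly proper.

For any realization of any strictly proper $k$, the closed-loop matrix $\cT$ is the unique rational solution of
\begin{equation}\label{loop}
\begin{bmatrix}sI-A&-E\\-k\hat C&I\end{bmatrix}\cT=\diag(I,k).
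\end{equation}
In particular, $k_j=(\cT_j)_{22}(I+\hat C(\cT_j)_{12})^{-1}$. Hence $k_j$ converges, locally uniformly off a finite set, to the strictly proper function $k:=\cT_{22}(I+\hat C\cT_{12})^{-1}$. Equations \eqref{fPR} and \eqref{loop} pass to the limit.

The McMillan degree is the rank of the block Hankel matrix formed from the Taylor coefficients of positive order at a regular point. Since rank is lower semicontinuous, $k$ has degree at most $\nu$. Let $(a,\beta,c)$ be its minimal realization. Then
\[
\cA=\diag(A,a)+\diag(I,\beta)\begin{bmatrix}0&E\\ \hat C&0\end{bmatrix}\diag(I,c).
\]
Static output feedback preserves minimality, so $(\cA,\diag(I,\beta),\diag(I,c))$ is a minimal realization of the stable function $\cT$. Thus $\cA$ is Hurwitz. Lemma~\ref{lem:real} now provides $\gamma\in\cM_\nu$ with transfer function $k$. The convergence of $F_j$ follows from that of $\cT_j$.
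\end{proof}

The limit may lie on the boundary $\sigma_{\theta,\ell}=1$. Let $\theta\le\bar\theta$ and $\ell\ge\ell_0$. For $\sigma_{\theta,\ell}\le1$, denote the integral \eqref{cost} by $\overline\Ups_{\theta,\ell}\in[0,\infty]$, with $g=+\infty$ where $\det(I-\Phi R_{\theta,\ell})=0$. The first term of $g$ is never singular here, because \eqref{l0} and \eqref{apriori} give $\|HR_{\theta,\ell}\|\le z_0t_\ell(z_0)<1$.

We use two facts about the real field with exponentiation. It is o-minimal \cite{Wil}, and consequently every set definable in it is a finite union of connected definable $C^1$ submanifolds \cite[Chapter~7]{vdD}. It follows that a definable $C^1$ function on such a manifold has finitely many critical values. Indeed, the critical set is definable, and the function is constant on each of its pieces.

\begin{lemma}\label{lem:bdry}
Suppose \textup{(R)} holds. For each level $\ell$ there is a finite set $\cE_\ell$, independent of $\bar\theta$, with the following property. Let $\ell\ge\ell_0$, $\theta\le\bar\theta$ and $\theta\notin\cE_\ell$. If $\gamma\in\cM_\nu$ has $\sigma_{\theta,\ell}(\gamma)=1$ and $\overline\Ups_{\theta,\ell}(\gamma)<\infty$, then some $\gamma'\in\cM_\nu$, admissible at level $\ell$, satisfies $\Ups_{\theta,\ell}(\gamma')<\overline\Ups_{\theta,\ell}(\gamma)$.
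\end{lemma}

\begin{proof}
The set $\mathcal Z:=\{(\gamma,\theta):\gamma\in\cM_\nu,\ \theta>0,\ \sigma_{\theta,\ell}(\gamma)=1\}$ is definable. Indeed, $\cM_\nu$ is semialgebraic, $\Phi$ and $H$ are rational in $(\gamma,\lambda)$, and $t_\ell(\theta H)$ is described by a unitary diagonalization and the scalar function $t_\ell$. Split $\mathcal Z$ into finitely many definable $C^1$ manifolds. Let $\cE_\ell$ consist of the critical values of the coordinate $\theta$ on them. For $\theta\notin\cE_\ell$, there is a $C^1$ curve $u\mapsto(\gamma_u,\theta+u)\in\mathcal Z$ with $\gamma_0=\gamma$.

Put $M:=R_{\theta,\ell}^{-1}-\Phi$. Then $\sigma_{\theta,\ell}\le1$ means that $M\succeq0$ at all frequencies. Let $M_u$ be this matrix for the controller $\gamma_u$ and the original value $\theta$. By \eqref{l0} and \eqref{apriori}, there is $\alpha>0$ such that, near $(\gamma,\theta)$ and for all $\lambda$,
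\[
\partial_\theta M=-R_{\theta,\ell}^{-2}\,(zt_\ell(z))'\big|_{z=\theta H}\preceq-2\alpha I .
\]
Since $M\succeq0$ at $(\gamma_u,\theta+u)$, it follows that $M_u\succeq2\alpha uI$ for small $u>0$. In particular, $\gamma_u$ is admissible at $\theta$.

Choose a compact interval $\mathcal I$ outside which $\theta\|\Phi\|\le\frac12$ for all small $u$. The integral of $g$ outside $\mathcal I$ changes by $O(u)$ along the curve. On $\mathcal I$, we have $M_u=M_0+u\dot M+o(u)$ uniformly, and $\zeta^*\dot M\zeta\ge2\alpha$ for unit vectors $\zeta\in\ker M_0(\lambda)$. By compactness of the product of $\mathcal I$ and the unit sphere, there is $L>0$ with $\dot M+LM_0\succeq\frac32\alpha I$ on $\mathcal I$. Hence, for small $u>0$,
\[
M_u\succeq(1-Lu)(M_0+\alpha uI)\quad\text{on }\mathcal I .
\]
The function $g+\ln\det M=\frac12\ln\det(I-H^2R_{\theta,\ell}^2)-\ln\det R_{\theta,\ell}$ changes by $O(u)$ on $\mathcal I$. With $\mu(\lambda):=\lambda_{\min}(M_0(\lambda))$, we obtain
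\[
4\pi\big(\Ups_{\theta,\ell}(\gamma_u)-\overline\Ups_{\theta,\ell}(\gamma)\big)\le O(u)-\int_{\mathcal I}\ln\Big(1+\frac{\alpha u}{\mu(\lambda)}\Big)\rd\lambda .
\]
The nonnegative function $\mu$ is Lipschitz and has a zero in $\mathcal I$, so $\int_{\mathcal I}\rd\lambda/\mu=\infty$. By Fatou's lemma, the last integral divided by $u$ tends to infinity as $u\downarrow0$. The right-hand side is therefore negative for small $u>0$.
\end{proof}

We can now prove the main result. The finite set $\cE:=\cE_\infty$ depends only on the plant, $d$, $N$, $K$ and $\nu$.

\begin{theorem}\label{th:main}
Suppose \textup{(R)} holds, $\theta\notin\cE$ and $v(\theta)<\infty$.

\textup{(a)} The cost $\Ups_\theta$ attains its infimum over $\cM_\nu$ at an admissible controller. Equations \eqref{PR}, \eqref{KKT} have admissible solutions, and a controller is globally optimal if and only if it is such a solution of least cost. The transfer function of every minimizer is implemented by an oscillator controller of order at most $2\nu$.

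\textup{(b)} Every minimizing sequence has a subsequence whose closed-loop transfer functions converge in $\mathcal H_2$ to that of a minimizer.

\textup{(c)} The function $v$ is continuous at $\theta$.

Assertion \textup{(a)} also holds for $\Ups_*$ whenever $\cM_\nu\neq\emptyset$. It holds for $\Ups_{\theta,\ell}$ whenever $\ell\ge\ell_0$, $\theta\le\bar\theta$, $\theta\notin\cE_\ell$ and $v_\ell(\theta)<\infty$.
\end{theorem}

\begin{proof}
We treat all levels $\ell\ge\ell_0$ together, taking $\bar\theta=\theta$ when $\ell=\infty$. Let $\theta_j\to\theta$ with $\theta_j\le\theta$, and let $\gamma_j\in\cM_\nu$ satisfy $\Ups_{\theta_j,\ell}(\gamma_j)\to\bar v<\infty$. By Lemma~\ref{lem:mono} and \eqref{apriori},
\[
\Ups_{\theta_j,\ell}(\gamma_j)\ge\tfrac12\theta_jt_\ell(z_0)\|F_j\|_2^2 .
\]
Lemma~\ref{lem:comp} therefore gives a limit $\gamma\in\cM_\nu$. It satisfies $\lambda_{\max}(\Phi R_{\theta,\ell})\le1$ at all but finitely many frequencies, and hence at all of them. The nonnegative integrands converge almost everywhere in $[0,\infty]$, so $\overline\Ups_{\theta,\ell}(\gamma)\le\bar v$ by Fatou's lemma. By Lemma~\ref{lem:bdry}, either $\gamma$ is admissible or $v_\ell(\theta)<\bar v$. In both cases,
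\begin{equation}\label{lsc}
v_\ell(\theta)\le\bar v .
\end{equation}

For a minimizing sequence with $\theta_j=\theta$, we have $\bar v=v_\ell(\theta)$, so $\gamma$ is an admissible minimizer. For $\Ups_*$, Lemma~\ref{lem:comp} and Fatou's lemma suffice. The rest of (a) follows from Theorem~\ref{th:first}(b) and Lemma~\ref{lem:real}.

For (b), apply Fatou's lemma to $g(R_{\theta,\infty})-\theta\Tr\Phi$, which is nonnegative by Lemma~\ref{lem:mono}. Since the costs converge to $\Ups_\theta(\gamma)$, this gives $\limsup\|F_j\|_2\le\|F\|_2$. Together with convergence almost everywhere, it implies $\|F_j-F\|_2\to0$.

For (c), recall that $v$ is nondecreasing. It is right continuous wherever it is finite, because an admissible controller remains admissible, with continuous cost, when $\theta$ increases slightly. Left continuity follows from \eqref{lsc}, applied to nearly optimal controllers for $\theta_j\uparrow\theta$.
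\end{proof}

If $\cM_\nu\ne\emptyset$, the theorem covers all sufficiently small $\theta>0$. The assertion on $\Ups_*$ answers the existence question of \cite{VP13}, under (R) and with $\Theta_2$ as a free variable.

\section{Necessary and sufficient conditions of global optimality}\label{sec:global}

At a finite level, \eqref{PR}, \eqref{sign} and \eqref{KKT}, with the gradients \eqref{grad} and \eqref{chain}, are polynomial equations in $\gamma,\Lambda,\Xi$ and the real and imaginary parts of $S_0,S_1$. They are supplemented by the conditions that $\cA$, $-S_0\sH_0$ and $-S_1\sH_1$ are Hurwitz. We call this the \emph{algebraic system of level $\ell$}. By Theorem~\ref{th:state}, $\Ups_{\theta,\ell}$ is a semialgebraic function on a semialgebraic set, so $v_\ell(\theta)$ is the value of a semialgebraic problem.

\begin{theorem}\label{th:global}
Suppose \textup{(R)} holds, $\theta\le\bar\theta$ and $v(\theta)<\infty$.

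\textup{(a)} For every even $\ell$, we have $v_\ell(\theta)\le v(\theta)\le v_{\ell+1}(\theta)$. For every $\ell\ge\ell_0$,
\begin{equation}\label{vsand}
v((1-\epsilon_\ell)\theta)\le v_\ell(\theta)\le v((1+\epsilon_\ell)\theta).
\end{equation}

\textup{(b)} An admissible controller $\gamma\in\cM_\nu$ minimizes $\Ups_\theta$ globally on $\cM_\nu$ if and only if
\begin{equation}\label{test}
\Ups_{\theta,\ell}(\gamma)\le v_{\ell+1}(\theta)\qquad\text{for every even }\ell .
\end{equation}

\textup{(c)} If $\theta\notin\cE$, then $v_\ell(\theta)\to v(\theta)$, and $v_\ell(\theta)-v(\theta)=O(\epsilon_\ell)$ along odd $\ell$. For almost every such $\theta$, this rate also holds along even $\ell$.

\textup{(d)} If $\ell\ge\ell_0$ is finite, $\theta\notin\cE_\ell$ and $v_\ell(\theta)<\infty$, then the algebraic system of level $\ell$ is solvable. The cost \eqref{value} takes finitely many values on its solutions, and the least of them is $v_\ell(\theta)$.
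\end{theorem}

\begin{proof}
Part (a) follows by taking infima in \eqref{alt} and \eqref{sand}. If $\gamma$ is optimal, then $\Ups_{\theta,\ell}(\gamma)\le v(\theta)\le v_{\ell+1}(\theta)$ for even $\ell$. Conversely, \eqref{test}, \eqref{sand} and \eqref{vsand} give
\[
\Ups_{(1-\epsilon_\ell)\theta}(\gamma)\le v((1+\epsilon_{\ell+1})\theta)
\]
for large even $\ell$. Letting $\ell\to\infty$ and using right continuity of $v$, we obtain $\Ups_\theta(\gamma)\le v(\theta)$. This proves (b).

The convergence in (c) follows from \eqref{vsand} and Theorem~\ref{th:main}(c). Let $\gamma_*$ be an admissible minimizer. Its cost is smooth in $\theta$, so for large odd $\ell$,
\[
v(\theta)\le v_\ell(\theta)\le\Ups_{(1+\epsilon_\ell)\theta}(\gamma_*)=v(\theta)+O(\epsilon_\ell).
\]
The monotone function $v$ is differentiable at almost every point where it is finite. At such points, \eqref{vsand} gives the rate for all $\ell$.

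In (d), the solutions correspond to the critical points of the smooth semialgebraic function $\Ups_{\theta,\ell}$ on the admissible part of $\cM_\nu$. There are finitely many critical values, and Theorem~\ref{th:main} shows that the least one is $v_\ell(\theta)$.
\end{proof}

By \eqref{alt} and (c), for $\theta\notin\cE$, a least-cost solution as in (d) of odd level is admissible for the original problem and is within $O(\epsilon_\ell)$ of its global minimum.

Suppose, in addition, that the data and $\theta\notin\cE$ are real algebraic numbers. Quantifier elimination over the reals \cite{BPR} then computes each $v_\ell(\theta)$. Given a rational $\varepsilon>0$, increase the even level $\ell$ until $v_{\ell+1}(\theta)<v_\ell(\theta)+\varepsilon$. This happens after finitely many steps by (c). By Theorem~\ref{th:first}(a), the semialgebraic set of oscillator controllers of order $\nu$ with $\Ups_{\theta,\ell+1}<v_\ell(\theta)+\varepsilon$ is then nonempty, and a point of it can be computed. Any such point has $\Ups_\theta<v(\theta)+\varepsilon$. The procedure thus terminates with a certified, globally $\varepsilon$-optimal oscillator controller. We make no claim about its efficiency.

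\section{A plant with no optimal oscillator controller of order two}\label{sec:ex}

Consider two uncoupled copies of the following mode, each with its own four noise components:
\begin{align*}
\rd x_1&=-x_1\rd t+\sqrt2\,\rd w_3, & \rd y_1&=x_1\rd t+\rd w_1,\\
\rd x_2&=-x_2\rd t-\rd w_2+\sqrt2\,\rd w_4, & \rd y_2&=\rd w_2 .
\end{align*}
Each copy is physically realizable with CCR matrix $\mathbf J$, and $E=0$. Take $\nu=p_2=2$, any even $m_2\ge2$, and $Z=c\xi-(x_1^{(1)},x_1^{(2)})^\rT$, where superscripts label the copies. Then $K=I$, and (R) holds.

\begin{proposition}\label{prop:ex}
For this plant and all sufficiently small $\theta>0$, the cost $\Ups_\theta$ has minimizers in $\cM_2$, and all of them have $\Theta_2=0$. The same is true of $\Ups_*$. Hence the infimum over oscillator controllers of order two is not attained.
\end{proposition}

\begin{proof}
For $0\le\theta<1$, put $\alpha:=\sqrt{3-2\theta}$ and $\varkappa:=2/(1+\alpha)$. Then $(1+\varkappa)^2-\theta(\varkappa^2+2)=\alpha^2$. Let $\gamma_*$ be the controller
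\[
\rd\xi_j=-(1+\varkappa)\xi_j\rd t+\varkappa\,\rd y_1^{(j)}\quad(j=1,2),\qquad c=I,\quad b=0,\quad\Theta_2=0 .
\]
It belongs to $\cM_2$. In each copy, its closed-loop transfer function $F_*$ acts on $(w_1,w_3)$ as $[\varkappa\ \ {-\sqrt2}]/(s+1+\varkappa)$. Hence $H_*=0$ and $\Phi_*=\varphi I$, where, at $s=i\lambda$,
\[
1-\theta\varphi=\frac{\alpha^2-s^2}{(1+\varkappa)^2-s^2}>0 .
\]

Let $P$ be the plant transfer function from $w$ to $y$, and put $\hat P:=\diag(P,I)$. Since $E=0$, any stabilizing controller has a stable $k$, and $F-F_*=(k-k_*)\hat P$. The nonzero entries of $\hat PF_*^\sim/(1-\theta\varphi)$ are equal to
\[
\frac{\varkappa-2/(s+1)}{(1+\varkappa-s)(1-\theta\varphi)}=-\frac{\varkappa(s+1+\varkappa)}{(s+1)(s+\alpha)} .
\]
This function is stable and strictly proper. Closing the contour in the right half-plane gives
\begin{equation}\label{orth}
\int_\mR\frac{\Tr((F-F_*)F_*^*)}{1-\theta\varphi}\,\rd\lambda=0 .
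\end{equation}
At $\theta=0$, this yields $\Ups_*(\gamma)=\Ups_*(\gamma_*)+\frac12\|F-F_*\|_2^2$.

For $\theta>0$, the integrand $g(R_{\theta,\infty})$ depends only on $X:=\sqrt\theta F(i\lambda)$. Write it as $|X|^2+h(X)$, with $|\cdot|$ the Frobenius norm. The function $h$ does not depend on $\theta$, is smooth near $0$ and is $O(|X|^4)$. It is nonnegative by Lemma~\ref{lem:mono}. Choose $r>0$ so that its Hessian has norm at most $1$ for $|X|\le2r$. For small $\theta$, the matrix $X_*:=\sqrt\theta F_*(i\lambda)$ satisfies
\[
|X_*|\le r,\qquad h(X_*)\le r^2/4,\qquad |\nabla h(X_*)|\le r/4
\]
at all frequencies. Then, on the whole domain of $h$,
\[
h(X)\ge h(X_*)+h'(X_*)(X-X_*)-\tfrac12|X-X_*|^2 .
\]
For $|X-X_*|\le r$ this is Taylor's formula, and otherwise the right-hand side is nonpositive.

Since $g$ is even in $H$ and $H_*=0$, the derivative of $|X|^2+h(X)$ at $X_*$ in the direction $X-X_*$ is $2\theta$ times the real part of the integrand in \eqref{orth}. Integration over $\lambda$ gives
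\[
\Ups_\theta(\gamma)\ge\Ups_\theta(\gamma_*)+\tfrac\theta4\|F-F_*\|_2^2 .
\]
Thus, for either cost, $\gamma_*$ is a minimizer, and every minimizer has $F=F_*$. As $\hat P$ has full row rank, this implies $k=k_*$. This function has degree two, so its realizations of order two are minimal. They all have $b=0$ and $\det c\ne0$. The second equation in \eqref{PR} then gives $\Theta_2=0$. The last assertion follows from Theorem~\ref{th:first}(a).
\end{proof}

For this plant and a whole interval of $\theta$, no solution of the conditions of \cite{VP23} with $\nu=2$ attains the infimum, whereas \eqref{KKT} has a solution which does. Singular CCR matrices therefore cannot be excluded from Theorem~\ref{th:main}.

\section{Conclusion}\label{sec:conc}

For regular plants and a fixed controller order, we have shown that the quadratic-exponential cost has an admissible global minimizer, possibly with a singular CCR matrix, for all but finitely many feasible values of $\theta$. The first-order equations have been extended so that they contain every such minimizer. Finite-dimensional approximations with uniform two-sided bounds have led to a necessary and sufficient test of global optimality. We have not proved uniqueness of the minimizer, and we do not know whether existence can actually fail at a point of $\cE$.

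\appendix

\section{Realizations with a prescribed transfer function}\label{app:real}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Put $h(s):=c(sI-a)^{-1}$ and $\psi:=\beta\hat J\hat d^\rT$. Then \eqref{fPR} reads
\begin{equation}\label{pop}
h\beta\hat J\beta^\rT h^\sim+h\psi-\psi^\rT h^\sim=0 .
\end{equation}
For any matrix $U$ of order $\nu$,
\begin{equation}\label{res}
-h(aU+Ua^\rT)h^\sim=cUh^\sim+hUc^\rT .
\end{equation}
Taking $U=\Theta_2$ shows that \eqref{PR} implies \eqref{pop}. Passing to a minimal realization only removes eigenvalues from $\cA$. This proves necessity.

Conversely, let $(a,\beta,c)$ be minimal and satisfy \eqref{pop}. We follow the usual argument for lossless systems. Choose $f$ with $a_f:=a+fc$ Hurwitz, and put $h_f:=c(sI-a_f)^{-1}$. Then $(I+h_ff)h=h_f$. Multiplying \eqref{pop} by $I+h_ff$ on the left and by $(I+h_ff)^\sim$ on the right gives
\[
h_fQh_f^\sim+h_f\psi-\psi^\rT h_f^\sim=0,\qquad Q:=\beta\hat J\beta^\rT+\psi f^\rT-f\psi^\rT .
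\]
The solution $\Theta_2$ of $a_f\Theta_2+\Theta_2a_f^\rT+Q=0$ is antisymmetric. By \eqref{res} for $a_f$,
\[
h_f(\Theta_2c^\rT+\psi)+(c\Theta_2-\psi^\rT)h_f^\sim=0 .
\]
The two terms are strictly proper and have their poles in opposite open half-planes, so both vanish. Observability gives $\psi=-\Theta_2c^\rT$. Substituting this into the Lyapunov equation yields the first equation in \eqref{PR}.

It remains to add states. Let $\gamma$ be a stabilizing controller with $(a,\beta)$ controllable, and let $\mu>\|a\|$. Since $p_1+m_2>p_2$, there is a real vector $\phi\ne0$ with $(\hat d+k(\mu))\phi=0$. Put $\vartheta:=(\mu I-a)^{-1}\beta\phi$ and
\[
a':=\diag(a,-\mu),\qquad \beta':=\begin{bmatrix}\beta\\ \phi^\rT\hat J\end{bmatrix},\qquad c':=[c\ \ 0],\qquad
\Theta_2':=\begin{bmatrix}\Theta_2&\vartheta\\-\vartheta^\rT&0\end{bmatrix}.
\]
The additional PR equations are $(a-\mu I)\vartheta+\beta\phi=0$ and $c\vartheta+\hat d\phi=0$, and both hold. The transfer function is unchanged, and $\cA$ acquires only the eigenvalue $-\mu$. The pair $(a',\beta')$ is controllable because $\phi\ne0$ and $-\mu$ is not an eigenvalue of $a$. Repeating this step raises the order of the minimal realization to $\nu$.

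If $\Theta_2$ is singular, \eqref{ker} gives $\zeta\in\ker\Theta_2$ with $\phi_\infty:=\beta^\rT\zeta\ne0$. (The proof of \eqref{ker} uses only \eqref{PR}.) The second PR equation and $\hat J\hat d^\rT=\hat d^\rT\widetilde J_2$ imply $\hat d\phi_\infty=0$. As $\mu\to\infty$, the matrix $\hat d+k(\mu)$ tends to $\hat d$, which has full row rank. We can therefore choose $\phi\to\phi_\infty$, and then $\mu\zeta^\rT\vartheta\to|\phi_\infty|^2>0$. For large $\mu$, the vector $\vartheta$ thus lies outside the range of $\Theta_2$. The rank increases by two, and the dimension of the kernel decreases by one. Starting from the minimal realization, at most $\nu$ such steps produce an oscillator controller.
\end{proof}

\section{Convergents of the continued fraction}\label{app:cf}

\begin{proof}[Proof of Lemma~\ref{lem:cf}]
Repeated Schur complements give
\[
((I+izT_\ell)^{-1})_{11}=1/\big(1+\tau_1^2z^2/(1+\cdots+\tau_{\ell-1}^2z^2)\big),
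\]
which equals $t_\ell(z)$ after rescaling the partial fractions. The matrix $T_\ell$ is similar to $-T_\ell$ through a diagonal matrix of signs. Hence $q_\ell(z)=\prod_\mu(1+\mu^2z^2)$ over its positive eigenvalues, and $t_\ell(z)=((I+z^2T_\ell^2)^{-1})_{11}$.

In the same way, $\rho_1=0$ and $\rho_\ell(z)=\tau_1^2((I+z^2T'^2)^{-1})_{11}$ for $\ell\ge2$, where $T'$ is $T_\ell$ without its first row and column. This proves (a), and (b) for finite $\ell$. The case $\ell=\infty$ follows by passing to the limit and from $z\coth z\le1+z$.

The determinant formula for consecutive convergents is
\[
t_\ell-t_{\ell+1}=(-1)^{\ell-1}\frac{\tau_1^2\cdots\tau_\ell^2\,z^{2\ell}}{q_\ell\,q_{\ell+1}},
\qquad\text{with}\quad \tau_1^2\cdots\tau_\ell^2\le\frac1{(2\ell)!}.
\]
For real $z$, the elements of the fraction are nonnegative, so the limit lies between consecutive convergents. This gives the first bound in (c). In the strip, $|1+\mu^2z^2|\ge1-\mu^2/4$ and $\sum_\mu\mu^2=\sum_{j<\ell}\tau_j^2<\frac12$. Thus $|q_\ell|\ge\frac78$. Summing the differences from level $\ell$ onwards gives the second bound.
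\end{proof}

\end{document}
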